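\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\title{The Collapse Time as a Statistical-Query Barrier\\
for Generative Diffusion under the Manifold Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a trained Diffusion Model (DM) can outperform the empirical score when all that is known about the data is that they come from a hidden manifold. The data are images of a $D$-dimensional Gaussian under an unknown $L$-Lipschitz map into $\R^N$, with $D=\alpha_DN$, and the learner has a budget $e^{\alpha N}$. We assume that $\alpha_D\le\min(\alpha,1/4)$, that $\alpha$ is bounded and that $N$ is large. On a flat manifold, the empirical score of $e^{\alpha N}$ examples is known to collapse onto the training set at the time $t_c=L^2/(e^{2\alpha/\alpha_D}-1)$.

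We prove that, in the worst case over manifolds and up to a constant factor, $t_c$ is the smallest time reachable by any statistical-query learner whose number of queries times effective sample size is within the budget. A clipped gradient of a network of any size counts as one query. A capped form of the empirical score samples the reverse process down to $Ct_c$ on every manifold of the class. On a variant of the Hidden Manifold Model with cosine activation, no such learner can reach $ct_c$, or produce a point within squared distance $c\alpha Nt_c$ of the typical data, although $N^3$ examples suffice for exhaustive search. The same barrier holds, with unlimited computation and any number of epochs, for learners that read one example per step, if $P$ examples and a leakage of $b$ nats per example into the training record satisfy $Pe^b\le e^{\alpha N}$. Finally, the best worst-case squared Wasserstein error in both models is of order $\alpha Nt_c$, while storing the training set gives order at most $\alpha_DNt_c$. For highly structured data, $\alpha_D\ll\alpha$, memorization therefore has a smaller worst-case error than all of these learners.
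\end{abstract}

\section{Introduction}

Diffusion Models \cite{sohl,ho,song} produce data by running a noising process backwards under a learned score. Statistical physics has given a precise account of the simplest such score, the one computed exactly from the training set. By a Random Energy Model analysis, Biroli et al.\ \cite{bbbm} found that this empirical score follows the true score down to a collapse time and then falls onto a training point. Their criterion has since been recast in information-theoretic terms \cite{hunt}. Refs.~\cite{source,gvm} carried the analysis to the Hidden Manifold Model (HMM) \cite{goldt}, whose latent dimension $D$ is proportional to the ambient dimension $N$.

Our starting point is the work of Achilli, Ambrogioni, Lucibello, M\'ezard and Ventura \cite{source}, which reaches two conclusions. First, resolving the manifold to precision $\epsilon$ before the collapse takes about $\epsilon^{-D/2}$ examples. Second, the best time to stop lies inside the memorization phase, and increasingly deep inside it as $D/N\to0$ (see also \cite{bm}). Both statements concern a single estimator, which stands in for a trained network. It is not clear whether they are defects of this proxy or limits of learning. Trained models can do much better on particular manifolds \cite{gm}. The minimax theory of DMs \cite{tang,cbb} does give rates that degrade exponentially with $D$, but it treats $D$ as fixed, and its constants depend on $D$.

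We show that, in the worst case over Lipschitz manifolds, both conclusions hold for two broad classes of learners. The first class sees the data only through averages, as in the statistical-query (SQ) model \cite{kearns,feldman}. The second may compute without limit, but records a bounded amount of information about each example.

The closest lower bound that we know is due to Chen, Li and Li \cite{cll}. It shows that learning one-hidden-layer ReLU generators with polynomial weights has SQ complexity $N^{\Omega(\log N/\log\log N)}$. Generators that fool polynomial-size discriminators exist under cryptographic assumptions \cite{cllm}. Hardness under the manifold hypothesis is also known for supervised learning \cite{kiani}, and Ref.~\cite{wang} gives an SQ bound for denoising. These results establish that learning can be hard, without locating a threshold in the diffusion time. Here the bound is attained, and it determines that threshold up to a constant factor. It also differs from statistical lower bounds such as those of \cite{baliga}, because our hard distributions are determined by polynomially many examples. The paper is organized as follows:

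\begin{itemize}
\item Section~\ref{sec:data} defines the class of hidden manifolds and the scaling regime.
\item Section~\ref{sec:dm} recalls DMs and the collapse time $t_c$, and defines the two classes of learners.
\item Section~\ref{sec:mask} introduces a masked HMM, on which all our lower bounds rest.
\item Section~\ref{sec:collapse} identifies $t_c$ as the worst-case threshold for SQ learners.
\begin{enumerate}
\item Above a constant multiple of $t_c$, a capped empirical score samples correctly from every manifold of the class (Theorem~\ref{thm:upper}).
\item Below a smaller constant multiple of $t_c$, every SQ learner with the same budget fails on some masked HMM (Theorem~\ref{thm:lower}).
\end{enumerate}
\item Section~\ref{sec:memo} turns to memorization. For learners that read one example per step, recording $b$ nats per example can save at most a factor $e^b$ in the number of examples (Theorem~\ref{thm:leak}). We then show that, as $D/N\to0$, storing the training set beats the worst-case Wasserstein error of both classes by an unbounded factor.
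\end{itemize}

\section{Modeling Hidden Manifolds}\label{sec:data}

Let $\cG$ be the set of $L$-Lipschitz maps $G:\R^D\to\R^N$ with $|G(0)|\le L\sqrt N$, where $|\cdot|$ is the Euclidean norm. A data point is $\xi=G(z)$, with $z$ a standard Gaussian vector, and its law is $p_0$. For a suitable $L$ independent of $N$, the class contains with high probability the HMM $G(z)=g(Fz/\sqrt D)$ with Lipschitz activation $g$, as well as its versions of any fixed depth. We call
\[
\cM_G=\{G(z):|z|\le2\sqrt D\}
\]
the typical part of the manifold. It carries all but $e^{-D/2}$ of the mass of $p_0$.

We write $D=\alpha_DN$, and we give the learner a budget $e^{\alpha N}$. Throughout the paper,
\begin{equation}\label{eq:regime}
0<\alpha_D\le\tfrac14,\qquad \alpha_D\le\alpha\le\bar\alpha,
\end{equation}
where $\bar\alpha\ge1$ is arbitrary. The parameters $L,\alpha,\alpha_D$ are fixed and known to the learner, and $N$ exceeds a threshold that may depend on them. The letter $c$ denotes positive constants that depend only on $\bar\alpha$. We abbreviate
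\[
\ell=\alpha N,\qquad u=\alpha/\alpha_D=\ell/D\ge1,
\]
and write $p(f)=\int f\,dp$ for a probability law $p$.

\section{Diffusion Models and their Learners}\label{sec:dm}

\subsection{Forward and Reverse Processes}

The forward process adds Gaussian noise of variance $t$ to each coordinate of $\xi$. We denote the result by $x_t$ and its law by $p_t$. The reverse process is driven by the score
\begin{equation}\label{eq:score}
\nabla\log p_t(x)=\frac{m(x,t)-x}{t},\qquad
m(x,t)=\frac{\E\big[\xi\,e^{-|x-\xi|^2/2t}\big]}{\E\big[e^{-|x-\xi|^2/2t}\big]}.
\end{equation}
We compare laws in total variation $\TV$, in Kullback--Leibler divergence $D_{KL}$ and in the quadratic Wasserstein distance $W_2$.

\subsection{The Empirical Score and the Collapse Time}

The empirical score replaces both expectations in \eqref{eq:score} by averages over the training set. Suppose that $G$ is $L$ times a linear isometry and that there are $e^{\alpha N}$ examples. The collapse time found in Ref.~\cite{source}, where $L^2=\sigma^2/\alpha_D$, is then
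\begin{equation}\label{eq:tc}
t_c=\frac{L^2}{e^{2\alpha/\alpha_D}-1}.
\end{equation}
We take \eqref{eq:tc} as the definition of $t_c$ and use no heuristic result in our proofs. Since $u\ge1$, we have $L^2e^{-2u}\le t_c\le1.2\,L^2e^{-2u}$.

\subsection{Averaging Learners}

An \emph{averaging learner} with parameters $(q,P)$ chooses, adaptively and possibly at random, at most $q$ measurable functions $f:\R^N\to\R^k$ with $|f|\le1$. The dimension $k$ is unrestricted. For each function an \emph{oracle} returns a vector $v$ with
\begin{equation}\label{eq:oracle}
|v-p_0(f)|\le\sqrt{\frac{p_0(|f|^2)}{P}}+\frac1P .
\end{equation}
This is the precision of an average over $P$ examples. The answer may depend on $p_0$, on the queries made so far and on independent randomness. The \emph{cost} of the learner is $qP$, and all other computation is free.

This is a vector-valued form of the VSTAT model \cite{feldman}. One step of gradient descent on the denoising loss, with gradients clipped per example, is a single query for a network of any architecture and size. As always in the SQ model, a learner is required to succeed for every oracle.

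\subsection{Learners with Bounded Leakage}

A \emph{sequential learner} has $P$ independent examples $\xi^1,\dots,\xi^P$ and a random seed, and runs for a finite but arbitrary number of steps. At step $j$ it selects an index $\mu_j$ as a function of the past. It then records a message $Y_j$, drawn from a law that depends on the past and on $\xi^{\mu_j}$. We assume that this law has a density with respect to a reference law that depends only on the past. This is the case for discrete messages and for messages with added Gaussian noise. Examples may be revisited at will. The output is any function of the \emph{record} $Y=(\text{seed},Y_1,Y_2,\dots)$.

The learner \emph{leaks at most $b$ nats per example} if, for every data law and every $\mu$,
\begin{equation}\label{eq:leak}
\log\Big(1+\chi^2\big(\Prob_{\xi^\mu,Y}\,\big|\,\Prob_{\xi^\mu}\otimes\Prob_Y\big)\Big)\le b .
\end{equation}
The left-hand side is the order-two R\'enyi form of the mutual information between an example and the record. Appendix~\ref{app:leak} checks two cases:
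\begin{itemize}
\item If each example is read at most $k$ times, and each reading records one bit, then $b=k\log2$.
\item Consider stochastic gradient descent with $E$ epochs, batches of size $B$ and per-example gradients clipped at norm $\Gamma$. If Gaussian noise of variance $s^2$ per coordinate is added to each batch sum, then $b=4BE\Gamma^2/s^2$.
\end{itemize}

\section{The Masked Hidden Manifold Model}\label{sec:mask}

We need a manifold that is thin, but whose averages are almost those of a fixed smooth law. Set
\begin{equation}\label{eq:params}
n=\big\lfloor\min(2\ell,N/2)\big\rfloor,\qquad
\Lambda=10^7e^{2u},\qquad
\omega=\sqrt{\Lambda/n},\qquad
a=\frac{L}{4\sqrt\Lambda}.
\end{equation}
Then $\max(2D,\ell/3\bar\alpha)\le n\le2\ell$, and $a^2$ is of order $t_c$. Split the latent vector as $z=(z_0,z_1)\in\R^{D_0}\times\R^{D_1}$, with $D_0=4\lfloor D/8u\rfloor$. Let $\Phi$ be the Gaussian distribution function, applied entrywise, and define
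\begin{equation}\label{eq:G}
\psi(z)=\omega Fz_1+2\pi A\,\Phi(z_0)+\varphi\in\R^n,\qquad
G(z)=a\,\big(\cos\psi(z),\,\sin\psi(z),\,0\big)\in\R^N .
\end{equation}
The shift $\varphi$ is uniform on $[0,2\pi)^n$. The matrix $F$ is an independent $n\times D_1$ standard Gaussian matrix, conditioned on a likely event specified in Appendix~\ref{app:mask}. The \emph{mask} $A$ is a fixed sparse $n\times D_0$ matrix of zeros and ones.

Without the mask, \eqref{eq:G} is an HMM with cosine activation, and its pair correlations reveal the distances between the rows of $F$. The mask turns a fraction at most $\alpha_D/2\alpha$ of the latent variables into uniform angles. This cancels all the low Fourier modes of the phases exactly, and the Gaussian weights suppress the others.

Combining one component for light tests with another for heavy tests is an idea from small-bias generators \cite{mst}. Sparse parity checks go back to Gallager \cite{gallager}, and periodic functions are a familiar source of hardness \cite{shamir,clwe}. Our task is to balance these ingredients against the Lipschitz constant without losing more than a constant factor in $t$.

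Let $\nu$ be the law of $a(\cos\psi,\sin\psi,0)$ when $\psi$ is uniform on $[0,2\pi)^n$. It does not depend on $F$ or $\varphi$.

\begin{proposition}\label{prop:family}
The random map \eqref{eq:G} is real-analytic and belongs to $\cG$. There are a radius $r$ with $r^2\ge c\,\alpha Nt_c$ and sets $T_G\subset\R^N$ with the following properties, where $M=e^{\ell+D}$.
\begin{enumerate}
\item[(i)] For every measurable $f:\R^N\to\R^k$ with $\nu(|f|^2)<\infty$,
\[
\E_G\,|p_0(f)-\nu(f)|^2\le\frac{\nu(|f-\nu(f)|^2)}{M}.
\]
\item[(ii)] For every $x\in\R^N$, $\Prob_G(x\in T_G)\le e^{-n}$.
\item[(iii)] $T_G$ contains the $r$-neighbourhood of $\cM_G$, and $p_t(T_G)\ge1-2e^{-D/2}$ for all $0\le t\le ct_c$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:mask}. Property (i) says that, for any fixed test, the manifold is as close to $\nu$ as a sample of $M$ independent points would be. Properties (ii) and (iii) say that it cannot be found by guessing.

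\section{Collapse in Generative Diffusion}\label{sec:collapse}

\subsection{Above the Collapse Time}

The score \eqref{eq:score} is a ratio of two averages, so an averaging learner can try to evaluate it. The Gaussian weight, however, is of order $e^{-N/2}$ even on the data points that matter, and querying it directly would cost an extra factor $e^{N/2}$. We rescale the weight and cap it at one:
\begin{equation}\label{eq:cap}
f_{x,s}(\xi)=\min\Big\{1,\ \exp\Big(\frac N2-\frac D{20}-\frac{|x-\xi|^2}{2s}\Big)\Big\}.
\end{equation}
The \emph{capped sampler} runs a discretized reverse process in which $m(x,s)$ is replaced by the queried value of $\E[\xi f_{x,s}(\xi)]/\E[f_{x,s}(\xi)]$. Without the cap, and with averages over a training set, this would be the empirical score.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime} and let $t=6000\,t_c$. The capped sampler is an averaging learner with at most $2N^3$ scalar queries and cost at most $e^{\alpha N}$. It returns two points $\hat x$ and $\hat\xi$ such that, uniformly over $G\in\cG$ and over oracles,
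\[
\TV(\mathrm{Law}(\hat x),p_t)\to0,\qquad
W_2^2(\mathrm{Law}(\hat\xi),p_0)\le3\,\alpha N\,t
\quad\text{for large }N.
\]
The same conclusions hold for a sequential learner that records one bit from each of at most $e^{\alpha N}/2$ examples.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It does not use the bound $\alpha\le\bar\alpha$. Adding noise to $\hat x$ gives samples at all larger times.

\subsection{Below the Collapse Time}

We now let the learner return an arbitrary probability law $\hat p$ on $\R^N$, for example the law generated by a trained score network at any stopping time.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime} and let $N$ be large. For every averaging learner of cost at most $e^{\alpha N}$, there are a map $G\in\cG$ of the form \eqref{eq:G} and an oracle such that the following hold with probability at least $1-7e^{-D}$.
\begin{enumerate}
\item[(a)] $\hat p\,\{x:\dist(x,\cM_G)^2\le c\,\alpha Nt_c\}\le e^{-D}$.
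\item[(b)] $W_2^2(\hat p,p_0)\ge c\,\alpha Nt_c$.
\item[(c)] For all $0\le t\le ct_c$, $\TV(\hat p,p_t)\ge1-3e^{-D/2}$ and $D_{KL}[p_t\,|\,\hat p]\ge c\,\alpha N$.
\end{enumerate}
If the learner returns a single random point, the law of that point satisfies (b) and is at total variation distance $1-o(1)$ from $p_t$ for all $t\le ct_c$.
\end{theorem}

\begin{proof}
Draw $G$ as in Proposition~\ref{prop:family}. The oracle answers $\nu(f)$ whenever \eqref{eq:oracle} allows it, and $p_0(f)$ otherwise.

Fix a query $f$. Put $V=\nu(|f|^2)$ and $X=|p_0(f)-\nu(f)|$, so that $\E X^2\le V/M$. If $V\le1/P$, then
\[
\Prob(X>1/P)\le P^2V/M\le P/M .
\]
Suppose that $V>1/P$. The function $|f|^2$ has variance at most $V$ under $\nu$, because $|f|\le1$. Applying (i) to $|f|^2$ and to $f$ gives
\[
\Prob\big(p_0(|f|^2)<V/2\big)\le\frac4{VM}\le\frac{4P}M,\qquad
\Prob\Big(X^2>\frac V{2P}\Big)\le\frac{2P}M .
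\]
Outside these two events the answer $\nu(f)$ is allowed. In both cases, therefore, it is forbidden with probability at most $6P/M$.

Consider the \emph{blind run}, which uses the same seed but receives the answer $\nu(f)$ to every query. Its queries and its output are independent of $G$. The real run coincides with it except with probability $6qP/M\le6e^{-D}$. By (ii), the blind output satisfies $\E\,\hat p(T_G)\le e^{-n}$. Since $n\ge2D$, Markov's inequality shows that the real output satisfies
\begin{equation}\label{eq:miss}
\hat p(T_G)\le e^{-n/2}
\end{equation}
with probability at least $1-7e^{-D}$. This holds on average over $G$, and hence for some fixed $G$.

It remains to deduce (a)--(c) from \eqref{eq:miss} and (iii). Statement (a) and the total variation bound are immediate. In any coupling of $\hat p$ and $p_0$, with probability at least $1/2$ the first point is outside $T_G$ and the second is in $\cM_G$. Hence $W_2^2\ge r^2/2$. Data processing gives
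\[
D_{KL}[p_t\,|\,\hat p]\ge p_t(T_G)\log\frac1{\hat p(T_G)}-\log2\ge\frac n5\ge c\,\alpha N .
\]
For a single point, apply \eqref{eq:miss} to the corresponding point mass. The point lies in $T_G$ with probability at most $7e^{-D}$, and the arguments for (b) and for total variation apply to its law.
\end{proof}

The two theorems determine the worst-case cost $W(t)$ of producing one sample whose law is within total variation $1/2$ of $p_t$. Take $e^{2u}=1+6000L^2/t$ in Theorem~\ref{thm:upper} and $e^{2u}=cL^2/t$ in Theorem~\ref{thm:lower}. If $\alpha_D\le1/4$, $t\le ce^{-2}L^2$ and $\alpha_D\log(L^2/t)\le2\bar\alpha$, we obtain
\begin{equation}\label{eq:law}
\log W(t)=\frac D2\log\frac{L^2}{t}+O(D),
\end{equation}
with an implied constant that depends only on $\bar\alpha$. The law $\epsilon^{-D/2}$ of Ref.~\cite{source} is thus optimal among all averaging learners, up to a constant factor in $\epsilon$.

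Budgets below $e^D$, including all polynomial ones, are covered by taking $\alpha=\alpha_D$. The error in (b) is then of order $L^2D$, which is also the order of the largest variance that the class allows.

\section{Memorization and Generalization in Generative Diffusion}\label{sec:memo}

\subsection{The Price of Not Memorizing}

An averaging learner never sees an individual example. We now ask how much a learner must record about individual examples in order to pass the barrier.

\begin{theorem}\label{thm:leak}
Assume \eqref{eq:regime} and let $N$ be large. Consider a sequential learner with $P$ examples that leaks at most $b$ nats per example. If
\[
\log P+b\le\alpha N,
\]
there is a map $G\in\cG$ of the form \eqref{eq:G} for which statements (a)--(c) of Theorem~\ref{thm:lower} hold with probability at least $1-5e^{-D/3}$. The statement about a single point holds as well.
\end{theorem}

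\begin{proof}
Group the factors in the density of the record according to the example that each step reads. Given the examples, the density of $Y$ with respect to a fixed reference law $Q$ takes the form $\prod_\mu k_\mu(Y,\xi^\mu)$.

Let $\E_0$ refer to the run on examples drawn from $\nu$. In that run $Y$ has density $\prod_\mu\nu(k_\mu(Y,\cdot))$ and is independent of $G$. The posterior density of $\xi^\mu$ with respect to $\nu$ is
\[
1+h_\mu(x)=\frac{k_\mu(Y,x)}{\nu(k_\mu(Y,\cdot))}.
\]
We have $\nu(h_\mu)=0$, and \eqref{eq:leak} gives $\E_0\,\nu(h_\mu^2)\le e^b$.

Let $\mu\ne\mu'$ and fix $x$. The quantity $\E_0[(1+h_\mu(x))(1+h_{\mu'}(x))]$ is the integral, over a set of records, of
\[
k_\mu(Y,x)\,k_{\mu'}(Y,x)\prod_{\lambda\ne\mu,\mu'}\nu(k_\lambda(Y,\cdot))
\]
with respect to $Q$. This is the density of the record when examples $\mu$ and $\mu'$ both equal $x$ and the others are drawn from $\nu$. The integral is therefore at most one. Averaging over $x$ gives $\E_0\,\nu(h_\mu h_{\mu'})\le0$, and so
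\[
\E_0\,\nu\Big(\big(\textstyle\sum_\mu h_\mu\big)^2\Big)\le Pe^b .
\]

Put $\epsilon_\mu=p_0(h_\mu)$ and $\eta=e^{-D}\ge Pe^b/M$. Applying Proposition~\ref{prop:family}(i) conditionally on $Y$, we find
\[
\E_G\E_0\Big(\sum_\mu\epsilon_\mu\Big)^2\le\eta,\qquad
\E_G\E_0\sum_\mu\epsilon_\mu^2\le\eta .
\]
Except with probability $2\eta^{1/3}$, we thus have $|\sum\epsilon_\mu|\le\eta^{1/3}$ and $\sum\epsilon_\mu^2\le\eta^{1/2}$. On this event, the inequality $\log(1+\epsilon)\ge\epsilon-\epsilon^2$ for $|\epsilon|\le1/2$ gives $\prod_\mu(1+\epsilon_\mu)\ge1-2\eta^{1/3}$.

This product is the likelihood ratio of the record under $p_0$ against $\nu$. The total variation distance between the two laws of $Y$ is $\E_0(1-\prod_\mu(1+\epsilon_\mu))_+$, and its average over $G$ is at most $4\eta^{1/3}$. In the run on $\nu$, \eqref{eq:miss} fails with probability at most $e^{-D}$, by (ii). In the real run it fails with probability at most $5e^{-D/3}$. We conclude as in Theorem~\ref{thm:lower}.
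\end{proof}

The last sentence of Theorem~\ref{thm:upper} shows that this bound is attained at $b=\log2$, up to a constant factor in $t$. At the other extreme, suppose that $P$ is subexponential in $N$. In the range of \eqref{eq:law}, a sequential learner that samples $p_t$ on the whole class must then have leakage
\[
b\ge\frac D2\log\frac{L^2}{t}-O(D).
\]
Up to the $O(D)$ term, this is the information needed to locate an example on a flat manifold at noise level $t$.

Memorization is known to be necessary in some supervised problems \cite{brown}. The link between SQ learning and local information constraints is also classical \cite{klnrs,svw}, as is the factorization of the record \cite{bgmnw}. The proof above has no loss in the number of steps or epochs, and it is linear in $Pe^b$, which is what lets it match Theorem~\ref{thm:upper}.

\subsection{Generalizing by Memorizing}

Learners with unrestricted access to the examples do pass the barrier. Both parts of the next statement use standard tools \cite{wb,dl}, and Appendix~\ref{app:free} gives the proofs.

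\begin{proposition}\label{prop:free}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] For large $N$ and every $G\in\cG$, the empirical measure $p^{emp}$ of $\lfloor e^{\alpha N}\rfloor$ examples satisfies
\[
\E\,W_2^2(p^{emp},p_0)\le6000\,\alpha_DNt_c .
\]
\item[(b)] For every fixed $t>0$, there is an estimator $\hat p$ that uses $N^3$ examples and satisfies $\E\,\TV(\hat p,p_t)\to0$, uniformly over the maps \eqref{eq:G}.
\end{enumerate}
\end{proposition}

Part (b) shows that the barrier does not come from a lack of data. Part (a) should be compared with Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:leak}. With a budget $e^{\alpha N}$, the worst-case squared Wasserstein errors per coordinate are as follows:
\begin{center}
\begin{tabular}{ll}
best averaging learner: & of order $\alpha\,t_c$,\\
best sequential learner with $Pe^b\le e^{\alpha N}$: & of order $\alpha\,t_c$,\\
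empirical measure of the training set: & at most of order $\alpha_D\,t_c$.
\end{tabular}
\end{center}
The empirical measure is what the empirical score generates when it is run through the collapse to $t=0$. Its error is smaller by a factor at least $c\,\alpha/\alpha_D$, which diverges as $\alpha_D\to0$ at fixed $\alpha$.

Ref.~\cite{source} found, in Kullback--Leibler divergence, that for highly structured data the best stopping time of the empirical score lies well inside the memorization phase. The comparison above is a Wasserstein counterpart of that finding. It holds against every learner of the two classes, and not only against earlier stopping times of the same model.

\section{Conclusions}

The collapse time was introduced to describe the failure of one estimator. In the regime \eqref{eq:regime}, and in the worst case over Lipschitz manifolds, we have shown that it governs two whole classes of learners:
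\begin{itemize}
\item For $t\ge Ct_c$, a capped empirical score samples $p_t$, using only averages or one bit per example.
\item For $t\le ct_c$, no averaging learner with the same budget does so. Neither does a sequential learner with $\log P+b\le\alpha N$.
\item When $\alpha_D\ll\alpha$, memorizing the training set gives a smaller Wasserstein error than either class can guarantee.
\end{itemize}
Small latent dimension and a bounded Lipschitz constant are therefore not enough to explain how learners of these kinds could generalize on a subexponential budget. Further structure in the data is needed.

The results have the following limits.
\begin{enumerate}
\item They are worst-case statements. They do not say that the unmasked HMM, or natural data, are hard.
\item They do not cover all polynomial-time algorithms. Lattice reduction beats SQ bounds on some noiseless periodic problems \cite{szb}, and it may do so here. Our lower bounds remain valid if independent noise is added to the examples, since both kinds of learner can simulate that noise.
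\item The leakage \eqref{eq:leak} is a property of the whole training record, over all data laws. We do not show that the final model must retain this information.
\item The constants are far from optimal, and we have not determined the exact ratio between the threshold and $t_c$.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{source} B. Achilli, L. Ambrogioni, C. Lucibello, M. M\'ezard, E. Ventura. Memorization and generalization in generative diffusion under the manifold hypothesis. arXiv:2502.09578, 2025.
\bibitem{baliga} K. Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
\bibitem{bbbm} G. Biroli, T. Bonnaire, V. de Bortoli, M. M\'ezard. Dynamical regimes of diffusion models. \emph{Nature Communications} 15, 2024.
\bibitem{bm} G. Biroli, M. M\'ezard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.
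\bibitem{bgmnw} M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem{brown} G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? \emph{STOC}, 2021.
\bibitem{clwe} J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem{cbb} S. Chakraborty, Q. Berthet, P. Bartlett. Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700, 2026.
\bibitem{cll} S. Chen, J. Li, Y. Li. Learning (very) simple generative models is hard. arXiv:2205.16003, 2022.
\bibitem{cllm} S. Chen, J. Li, Y. Li, R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. arXiv:2201.07206, 2022.
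\bibitem{dl} L. Devroye, G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{feldman} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64, 2017.
\bibitem{gallager} R. Gallager. Low-density parity-check codes. \emph{IRE Trans. Inf. Theory} 8, 1962.
\bibitem{gm} A. J. George, N. Macris. Asymptotic learning curves for diffusion models with random features score and manifold data. arXiv:2603.22962, 2026.
\bibitem{gvm} A. J. George, R. Veiga, N. Macris. Analysis of diffusion models for manifold data. arXiv:2502.04339, 2025.
\bibitem{goldt} S. Goldt, M. M\'ezard, F. Krzakala, L. Zdeborov\'a. Modeling the influence of data structure on learning in neural networks: the hidden manifold model. \emph{Phys. Rev. X} 10, 2020.
\bibitem{gsv} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51, 2005.
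\bibitem{ho} J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{hunt} H. Hunt, M. Kamb, S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041, 2026.
\bibitem{klnrs} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? \emph{SIAM J. Comput.} 40, 2011.
\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 1998.
\bibitem{kiani} B. Kiani, J. Wang, M. Weber. Hardness of learning neural networks under the manifold hypothesis. arXiv:2406.01461, 2024.
\bibitem{mironov} I. Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem{montanari} A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
\bibitem{mst} E. Mossel, A. Shpilka, L. Trevisan. On $\varepsilon$-biased generators in NC$^0$. \emph{Random Struct. Algorithms} 29, 2006.
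\bibitem{shamir} O. Shamir. Distribution-specific hardness of learning neural networks. \emph{JMLR} 19, 2018.
\bibitem{sohl} J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. \emph{ICML}, 2015.
\bibitem{szb} M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. arXiv:2106.10744, 2021.
\bibitem{song} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{svw} J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. \emph{COLT}, 2016.
\bibitem{tang} R. Tang, Y. Yang. Adaptivity of diffusion models to manifold structures. \emph{AISTATS}, 2024.
\bibitem{wang} R. Wang. Denoising is Stein: moment access and a resource hierarchy for learning hidden structure in diffusion models. arXiv:2611.04043, 2026.
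\bibitem{wb} J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25, 2019.
\end{thebibliography}

\appendix

\section{Masked Model: Proof of Proposition~\ref{prop:family}}\label{app:mask}

We use the following standard facts.
\begin{itemize}
\item A standard Gaussian $g\in\R^k$ satisfies $\Prob(|g|>2\sqrt k)\le e^{-k/2}$ and $\Prob(|g|^2\le y)\le(ey/k)^{k/2}$.
\item An $n\times k$ standard Gaussian matrix with $k\le n$ has operator norm at most $3\sqrt n$, except with probability $e^{-n/2}$.
\item A ball of radius $R$ in $\R^k$ contains an $\epsilon$-net of size at most $(1+2R/\epsilon)^k$.
\end{itemize}

\subsection{The mask}

\begin{lemma}\label{lem:mask}
For integers $1\le d\le n$ there is $A\in\{0,1\}^{n\times4d}$ with $\|A\|^2\le8n/d$, such that $A^\top w\ne0$ for every nonzero $w$ with at most $d^2/(250n)$ nonzero entries.
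\end{lemma}

\begin{proof}
Partition $n$ slots into $d$ cells of size at most $2n/d$, and assign the rows to the slots by a uniformly random permutation. Do this four times independently. Let $A$ be the incidence matrix between the rows and the $4d$ cells. Its row sums equal $4$ and its column sums are at most $2n/d$, so $\|A\|^2\le8n/d$.

Suppose that $A^\top w=0$ and that $w$ has support $S$ of size $s\ge1$. No cell contains exactly one element of $S$. In each of the four assignments, $S$ therefore lies in at most $s/2$ cells. For a fixed $S$ with $s\le d$, and for one assignment, this has probability at most
\[
\binom d{\lfloor s/2\rfloor}\Big(\frac sd\Big)^s\le\Big(\frac{2es}d\Big)^{s/2}.
\]
The union bound over all $S$ with $s\le d^2/(250n)$ is at most
\[
\sum_s\Big(\frac{en}s\Big)^s\Big(\frac{2es}d\Big)^{2s}
=\sum_s\Big(\frac{4e^3ns}{d^2}\Big)^s\le\sum_{s\ge1}3^{-s}<1 .\qedhere
\]
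\end{proof}

We apply the lemma with $d=\lfloor D/8u\rfloor$, so that $D_0=4d$. For large $N$ we have $d\ge D/9u$, and hence $n/d\le18u^2$. A nonzero entry of an integer vector contributes at least one to its squared norm. It follows that
\begin{equation}\label{eq:maskprop}
\|A\|\le12u,\qquad
A^\top w\ne0\quad\text{for all }w\in\Z^n\text{ with }0<|w|^2\le\frac n{10^5u^4}.
\end{equation}
We also have $D_1\ge D-D/2u\ge D/2$.

\subsection{The Gaussian weights}

Let $\mathcal E$ be the event that $\|F\|\le3\sqrt n$ and that
\begin{equation}\label{eq:middle}
\omega^2|F^\top w|^2\ge\log M\quad\text{for all }w\in\Z^n\text{ with }\frac n{10^5u^4}<|w|^2\le\frac n{200}.
\end{equation}
The number of integer vectors with $|w|^2\le n/200$ is at most
\[
e^{5n/200}\Big(\sum_{k\in\Z}e^{-5k^2}\Big)^n\le e^{n/16}\le e^{uD_1/4}.
\]
For each $w\ne0$, the ratio $|F^\top w|^2/|w|^2$ is a $\chi^2$ variable with $D_1$ degrees of freedom. Since $\log M\le2uD\le4uD_1$, a given $w$ violates \eqref{eq:middle} with probability at most $(4e\cdot10^5u^5/\Lambda)^{D_1/2}$. The probability that \eqref{eq:middle} fails is therefore at most
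\[
\Big(\frac{4e}{100}\,u^5e^{-3u/2}\Big)^{D_1/2}\le2^{-D_1/2},
\]
because $u^5e^{-3u/2}\le3$. Thus $\Prob(\mathcal E)\ge1/2$ for large $N$. In \eqref{eq:G}, the matrix $F$ is conditioned on $\mathcal E$.

The map $2\pi\Phi$ is $\sqrt{2\pi}$-Lipschitz. Hence $\psi$ has Lipschitz constant at most $3\sqrt\Lambda+31u\le4\sqrt\Lambda$, and $G$ is $L$-Lipschitz. Moreover $|G(0)|=a\sqrt n\le L\sqrt N$. So $G\in\cG$, and $G$ is clearly real-analytic.

\subsection{Fourier coefficients: proof of (i)}

The angles $2\pi\Phi(z_0)$ are independent and uniform, and $A$ has integer entries. For $w\in\Z^n$ this gives
\[
\E_z\,e^{iw\cdot\psi(z)}=e^{iw\cdot\varphi}\,\chi_F(w),\qquad
\chi_F(w)=\mathbf 1\{A^\top w=0\}\,e^{-\omega^2|F^\top w|^2/2}.
\]
We claim that
\begin{equation}\label{eq:flat}
\E[\chi_F(w)^2\mid\mathcal E]\le1/M\qquad\text{for every }w\ne0 .
\end{equation}
If $|w|^2\le n/(10^5u^4)$, then $\chi_F(w)=0$ by \eqref{eq:maskprop}. In the range of \eqref{eq:middle}, the bound $\chi_F(w)^2\le1/M$ holds on $\mathcal E$. If $|w|^2>n/200$, a Gaussian integral gives
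\[
\E[\chi_F(w)^2\mid\mathcal E]\le2\,(1+2\omega^2|w|^2)^{-D_1/2}\le2\,(\Lambda/100)^{-D_1/2}.
\]
We have $\Lambda/100\ge e^{8+2u}$, $4D_1\ge2D$ and $uD_1\ge\ell-D/2$. The last expression is therefore at most $2e^{-\ell-3D/2}\le1/M$. This proves \eqref{eq:flat}.

Regard $f$ as a function of the phases, with Fourier coefficients $\hat f(w)\in\mathbb C^k$. For fixed $F$, the function $\varphi\mapsto p_0(f)$ is a convolution of $f$ with a probability measure on the torus. Its Fourier coefficients are $\hat f(w)\chi_F(w)$, and $\hat f(0)=\nu(f)$. By Parseval's identity and \eqref{eq:flat},
\[
\E_G|p_0(f)-\nu(f)|^2=\sum_{w\ne0}|\hat f(w)|^2\,\E[\chi_F(w)^2\mid\mathcal E]
\le\frac{\nu(|f-\nu(f)|^2)}M .
\]

\subsection{The tube: proof of (ii) and (iii)}

Let $x'$ be the projection of $x$ onto the first $2n$ coordinates. Define
\[
\delta=\frac{e^{-2-6\bar\alpha}}{1.5\cdot10^6},\qquad r=\delta a\sqrt n,\qquad
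T_G=\{x:\dist(x',\cM_G)\le r\}.
\]
Since $a^2\ge t_c/(2\cdot10^8)$ and $n\ge\ell/3\bar\alpha$, we have $r^2\ge c\,\alpha Nt_c$.

The set $T_G$ contains the $r$-neighbourhood of $\cM_G$. Let $t\le\delta^2a^2/8$. The projected noise then has norm at most $2\sqrt{2nt}\le r$, except with probability $e^{-n}$. Together with $p_0(\cM_G)\ge1-e^{-D/2}$, this proves (iii).

For (ii), take an $(r/L)$-net of the latent ball of radius $2\sqrt D$. Since $D\le n/2$, its size is at most
\[
(17\sqrt\Lambda/\delta)^D\le e^\ell\,(6\cdot10^4/\delta)^{n/2}.
\]
If $x\in T_G$, then $|x'-G(z)|\le2r$ for some point $z$ of the net. For a fixed $z$, the phase $\psi(z)$ is uniform on the torus, because $\varphi$ is.

Any two phases that satisfy this inequality have images at distance at most $4r$. A chord of the unit circle is at least $2/\pi$ times the corresponding arc. All such phases therefore lie in one ball of radius $2\pi\delta\sqrt n$ in the flat torus. The unit ball of $\R^n$ has volume at most $(2\pi e/n)^{n/2}$, so this ball has normalized volume at most $(5\delta)^n$. Using $\ell\le3\bar\alpha n$, we conclude that
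\[
\Prob_G(x\in T_G)\le e^\ell\,(1.5\cdot10^6\,\delta)^{n/2}\le e^{-n}.
\]

\section{Capped Sampler: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By scaling we take $L=1$. Put $t=6000\,t_c$, $\Delta=D/20$, $R=3\sqrt N$ and $P=\lceil e^{\ell-\Delta}\rceil$. The sampler evaluates its queries at the projection of $\xi$ onto the ball of radius $R$. This projection preserves the Lipschitz constant, and it changes $p_0$ by $o(1)$ in both $\TV$ and $W_2$. We may therefore assume that $|\xi|\le R$. All estimates below are uniform in $G$.

\subsection{A net and the denoising error}

Let $\cN$ be a $\sqrt{\Delta t}$-net of the latent ball of radius $2\sqrt D$, and let $\bar z$ be the point of $\cN$ nearest to $z$. Since $t\ge6000e^{-2u}$ and $u\ge1$,
\begin{equation}\label{eq:net}
|\cN|\le\Big(1+\frac{4e^u}{\sqrt{300}}\Big)^D\le e^{\ell-D/2}=e^{\ell-10\Delta},\qquad
\E|z-\bar z|^2\le\Delta t+o(1).
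\end{equation}
Let $\rho_s$ be the uniform mixture of the Gaussian densities of variance $s$ centred at the points of $G(\cN)$. The mutual information $I(\xi;x_t)$ is at most the mean divergence from the law of $x_t$ given $\xi$ to any fixed law. Choosing $\rho_t$ gives
\[
I(\xi;x_t)\le\log|\cN|+\frac{\E|z-\bar z|^2}{2t}\le\ell .
\]
Let $\mathrm{mmse}(s)=\E|\xi-m(x_s,s)|^2$, which is nondecreasing in $s$. The identity of Ref.~\cite{gsv} states that $I(\xi;x_t)=\frac12\int_0^{1/t}\mathrm{mmse}(1/\gamma)\,d\gamma$. Hence
\begin{equation}\label{eq:mmse}
\mathrm{mmse}(t)\le2t\ell .
\end{equation}

\subsection{One evaluation of the score}

Fix $s\ge t$ and $x$, and write $f=f_{x,s}$ for the function in \eqref{eq:cap}. The sampler queries the $N+1$ functions $f$ and $f(\xi)(\xi_i+R)/2R$, which take values in $[0,1]$. Let $Z$ and $Z_i\le Z$ be their means, and let $\hat Z$ and $\hat Z_i$ be the answers. We use only that each answer is within $\sqrt{Z/P}+1/P$ of its mean, which follows from \eqref{eq:oracle}. Let $\hat m$ be the projection of the vector $(2R\hat Z_i/\hat Z-R)_i$ onto the ball of radius $R$. If $\hat Z\le0$, set $\hat m=0$.

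\begin{lemma}\label{lem:step}
There is $\kappa=\kappa(\alpha_D)>0$ such that the following holds for large $N$ and all $s\ge t$. Outside a set of points $x$ of $p_s$-probability at most $e^{-\kappa N}$, all such answers give $|\hat m-m(x,s)|\le e^{-\kappa N}$.
\end{lemma}

\begin{proof}
Let $k(\xi)=\exp(N/2-\Delta-|x-\xi|^2/2s)$, so that $f=\min(1,k)$. The posterior of $\xi$ given $x$ is proportional to $k\,p_0$. Let $\beta(x)$ be the posterior probability that $k>1$, and write $x=G(z)+\sqrt s\,g$. Then
\[
\E\beta(x)=\Prob(|g|^2<N-2\Delta)\le e^{-\Delta^2/N}.
\]
By Markov's inequality, $\beta(x)$ is exponentially small outside an exponentially unlikely set.

The law proportional to $f\,p_0$ dominates the posterior on $\{k\le1\}$. It is therefore within $\beta(x)$ of the posterior in total variation, and its mean $\tilde m$ satisfies $|\tilde m-m|\le2R\beta(x)$. We also have $Z\ge(1-\beta(x))\,p_0(k)$.

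Next we bound $p_0(k)=e^{N/2-\Delta}(2\pi s)^{N/2}p_s(x)$ from below. Put $v=G(z)-G(\bar z)$. Each of the events
\[
p_s(x)\ge e^{-\Delta}\rho_s(x),\qquad |z|\le2\sqrt D,\qquad |g|^2\le N+2\Delta
\]
fails with exponentially small probability. For the first event, this follows by integrating $p_s$ over its complement. On the second event, $|v|^2\le\Delta s$, and so $g\cdot v\le\Delta\sqrt s$ except with probability $e^{-\Delta/2}$. When all of these inequalities hold,
\[
\frac{|x-G(\bar z)|^2}{2s}=\frac{|g|^2}2+\frac{g\cdot v}{\sqrt s}+\frac{|v|^2}{2s}\le\frac N2+\frac{5\Delta}2 .
\]
Keeping only the component of $\rho_s$ centred at $G(\bar z)$, and using \eqref{eq:net}, we obtain
\[
p_0(k)\ge e^{-9\Delta/2}/|\cN|\ge e^{-\ell+11\Delta/2}.
\]
If also $\beta(x)\le1/2$, then $PZ\ge e^{4\Delta}$. Each answer then has error at most $2e^{-2\Delta}Z$, and so $|\hat Z_i/\hat Z-Z_i/Z|\le8e^{-2\Delta}$. Since $\tilde m_i=2RZ_i/Z-R$, and since $m$ lies in the ball of radius $R$,
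\[
|\hat m-m|\le16R\sqrt N\,e^{-2\Delta}+2R\beta(x).\qedhere
\]
\end{proof}

\subsection{Discretization}

We write the reverse process in the coordinates of stochastic localization \cite{montanari}. Let $y_\gamma=\gamma\xi+B_\gamma$, with $B$ a standard Brownian motion. Then $y_\gamma/\gamma$ has law $p_{1/\gamma}$, and
\[
dy_\gamma=m_\gamma\,d\gamma+dW_\gamma,\qquad
m_\gamma=\E[\xi\mid y_\gamma]=m(y_\gamma/\gamma,1/\gamma),
\]
where $W$ is a Brownian motion and $m_\gamma$ is a martingale in the filtration of $y$.

Take $J=N^2$ steps of length $h=1/(tJ)$, and put $\gamma_j=jh$. The sampler starts at $y=0$ and uses the constant drift $\hat m_j$ on $[\gamma_j,\gamma_{j+1})$. Here $\hat m_0=0$, and for $1\le j\le J$ the vector $\hat m_j$ is the estimate above at $x=y_{\gamma_j}/\gamma_j$ and $s=1/\gamma_j$. The outputs are $\hat x=t\,y_{1/t}$ and $\hat\xi=\hat m_J$. The sampler makes $q=(N+1)J\le2N^3$ queries, and $qP\le e^\ell$ for large $N$.

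Condition on the oracle's own randomness. Each $\hat m_j$ is then a bounded function of the past of the path. By Girsanov's theorem, the divergence from the true path law to the sampler's path law is
\[
\frac12\sum_{j<J}\int_{\gamma_j}^{\gamma_{j+1}}\E|m_\gamma-\hat m_j|^2\,d\gamma,
\]
where the expectation is over the true path. By orthogonality of martingale increments, this is at most
\[
\frac h2\sum_{j<J}\E|m_{\gamma_{j+1}}-m_{\gamma_j}|^2+\frac h2\sum_{j<J}\E|m_{\gamma_j}-\hat m_j|^2
\le hR^2+\frac{(1+4R^2)\,e^{-\kappa N}}{2t}.
\]
The last step uses Lemma~\ref{lem:step} for $j\ge1$. The right-hand side tends to zero. By Pinsker's inequality the two path laws are $o(1)$ apart in total variation, which proves the claim about $\hat x$.

On the true path, \eqref{eq:mmse} and Lemma~\ref{lem:step} give $\E|\hat m_J-\xi|^2\le2t\ell+o(1)$. Passing to the sampler's path changes the law of $\hat m_J$ by $o(1)$ in total variation. As $|\hat m_J|\le R$, the change in $W_2$ is $o(\sqrt N)$. Thus
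\[
W_2(\mathrm{Law}(\hat\xi),p_0)\le\sqrt{2t\ell}+o(\sqrt N),
\]
and the claim about $\hat\xi$ follows.

\subsection{One bit per example}

To answer a query $f$ with values in $[0,1]$, take $2NP$ fresh examples. From each of them record a bit that equals one with probability $f(\xi)$. By Bernstein's inequality, the mean of these bits is within $\sqrt{p_0(f)/P}+1/P$ of $p_0(f)$, except with probability $2e^{-N}$. This is the precision used above. Replacing inaccurate answers by exact ones changes the run with probability at most $2qe^{-N}=o(1)$, so the preceding analysis applies. The number of examples is $2NqP\le e^\ell/2$ for large $N$.

\section{Leakage: Two Examples}\label{app:leak}

Fix an index $\mu$. Let $S$ consist of the seed, the other examples and the randomness of the steps that read them. Since $S$ is independent of $\xi^\mu$, data processing shows that it suffices to bound the $\chi^2$ divergence in \eqref{eq:leak} conditionally on $S$.

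If example $\mu$ contributes at most $k$ bits, then given $S$ the record takes at most $2^k$ values. Therefore
\[
1+\chi^2=\sum_y\frac{\E_x\,p(y|x)^2}{p(y)}\le2^k .
\]

For noisy gradient descent, split the noise of each batch into $B$ independent parts of variance $s^2/B$, one for each example. This defines a sequential learner whose record determines the original run. Changing $\xi^\mu$ from $x$ to $x'$ shifts the mean of each of its at most $E$ messages by at most $2\Gamma$. Each such message multiplies the second moment of the likelihood ratio by at most $e^{4B\Gamma^2/s^2}$, as in the usual composition argument \cite{mironov}. Hence
\[
\int\frac{p(y|x)^2}{p(y|x')}\,dy\le e^{4BE\Gamma^2/s^2}.
\]
Averaging over $x'$ by convexity, and then over $x$, gives \eqref{eq:leak}.

\section{Unrestricted Learners: Proof of Proposition~\ref{prop:free}}\label{app:free}

Again we take $L=1$.

\subsection{The empirical measure}

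Let $t=6000\,t_c$ and use the net \eqref{eq:net}. Replace $G(z)$ by $G(\bar z)$ in both $p_0$ and $p^{emp}$. Each replacement costs at most $\Delta t+o(1)$ in expected $W_2^2$.

The two quantized laws live on $G(\cN)$, which has diameter at most $4\sqrt D$. With $P=\lfloor e^\ell\rfloor$ examples, their expected total variation distance is at most $\frac12\sqrt{|\cN|/P}\le e^{-D/4}$. The triangle inequality gives
\[
\E\,W_2^2(p^{emp},p_0)\le3\big(2\Delta t+16De^{-D/4}+o(1)\big)\le Dt .
\]

\subsection{Exhaustive search}

The mask $A$ is fixed. The unknown parameters $(F,\varphi)$ consist of at most $N^2$ real numbers, each of size $O(\sqrt N)$. Round them to a grid of spacing $N^{-3}$. This leaves $K=e^{O(N^2\log N)}$ candidates, and it changes $G(z)$ by $O(1/N)$ in expected norm. Two Gaussians of variance $t$ whose centres are at distance $\epsilon$ are within $\epsilon/(2\sqrt t)$ in total variation. Some candidate therefore has a noised law within $O(1/N)$ of $p_t$.

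Adding noise to the examples gives $P=N^3$ samples from $p_t$. Among $K$ candidate densities, the minimum-distance estimate has expected total variation error at most three times that of the best candidate, plus $O(\sqrt{\log K/P})$ \cite[Chapter 6]{dl}. Here the total is $O(\sqrt{\log N/N})$, which tends to zero.

\end{document}
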